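# Thresholds for the capped equilibrium step of a multi-step inertial algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, He and Wang proposed a multi-step inertial viscosity algorithm for equilibrium, fixed point and split feasibility problems, in which the step towards the equilibrium resolvent is cut off at a length $\varepsilon_n$. We study how small this cap can be relative to the viscosity weight $\gamma_n$, assuming summable inertial terms and the usual bounds on the other parameters. First, with the summable caps of the original paper the limit does not depend on the equilibrium problem, so the convergence theorem stated there fails. Second, when the largest permitted step is taken, we give a necessary and sufficient condition on the caps for strong convergence to the viscosity solution $p$ of every problem. Third, suppose also that $\varepsilon_n/\gamma_n\to\kappa$, that the resolvent parameters converge, and that the fixed point and split feasibility constraints are inactive. For a viscosity mapping $\varphi$ with contraction coefficient $\delta$, we prove that $\kappa>\|\varphi(p)-p\|/(1-\delta)$ suffices, without any error bound. This threshold is exact for constant $\varphi$. For every $\delta$ it is optimal up to an absolute factor, which follows for $\delta$ near one from an oscillating example in $\mathbb R^6$.

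**Keywords** Multi-step inertial effect · Equilibrium problem · Split feasibility problem · Viscosity method · Lower bound

**Mathematics Subject Classification** 47H05 · 47H09 · 47J25 · 65K15

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. The Equilibrium Problem (EP, [2]) for a monotone bifunction $f:C\times C\to\mathbb R$ asks for a point of
$$EP(f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$
The Fixed Point Problem for $S:H_1\to H_1$ asks for a point of $F(S)=\{x:Sx=x\}$. The Split Feasibility Problem [4] for a bounded linear operator $J:H_1\to H_2$ asks for a point of $\Gamma=\{x\in C:Jx\in Q\}$. We write
$$D=\Gamma\cap F(S),\qquad \Omega=EP(f)\cap D.$$

Given a contraction $\varphi$ with coefficient $\delta\in[0,1)$, Moudafi's viscosity method [12] selects the solution $p=P_\Omega\varphi(p)$. Takahashi and Takahashi [15] combined it with the resolvent of $f$. Li, Wu and Wang [11] treated equilibrium and split feasibility problems together. Li, He and Wang [10, Algorithm 4.1] then treated all three problems. From an inertial point $w_n$ and its resolvent $u_n$, their algorithm computes
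$$t_n=(1-\theta_n)w_n+\theta_nu_n,\qquad \theta_n\|u_n-x_n\|\le\varepsilon_n. \tag{1.1}$$
It continues with a relaxed CQ step, an S-iteration step and a viscosity step of weight $\gamma_n$. We call $\varepsilon_n$ the *cap*. Theorem 4.3 of [10] asserts that $x_n\to p$ when $\sum\varepsilon_n<\infty$.

We ask which caps really give $x_n\to p$. All our results assume summable inertial terms and standard parameter bounds (Condition 1). Except in the first result, $\theta_n$ is as large as the algorithm permits.

1. If $\sum\varepsilon_n<\infty$ or $\varepsilon_n=o(\gamma_n)$, the iterates converge to the fixed point of $P_D\varphi$, whatever $f$ is (Theorem 3.3). Hence [10, Theorem 4.3] does not hold as stated.
2. Convergence to $p$ for all problems is equivalent to an explicit condition on $\{\varepsilon_n\}$ and $\{\gamma_n\}$, and one planar problem tests it (Theorem 3.5). If $\kappa=\lim\varepsilon_n/\gamma_n$ exists, the condition is $\kappa=\infty$.
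3. Let the resolvent parameters converge. If $p$ is an interior point of $D$, every sufficiently large finite $\kappa$ gives $x_n\to p$. If $D$ contains a ball about $p$ of radius greater than
$$R=\frac{\|\varphi(p)-p\|}{1-\delta},$$
then $\kappa>R$ suffices (Theorem 4.2). Under the same hypothesis and for constant $\varphi$, we identify the limit for every $\kappa$. It equals $p$ exactly when $\kappa\ge R$ (Theorem 4.3).
4. For every $\delta$, the threshold $R$ is optimal up to an absolute factor, even when $D=H_1$ (Theorem 5.1 and Corollary 5.2).

The last two results are the main ones. The limiting differential equation can have false rest points only when $\kappa\le\|\varphi(p)-p\|/\sqrt{1-\delta^2}$. The larger order $1/(1-\delta)$ is caused by persistent oscillations.

We now describe the closest earlier work. The preprint [17] gives thresholds for viscosity iterations whose resolvent parameters tend to zero. In (1.1) the step is instead weakened by a rule that depends on the iterate, so that the algorithm follows the *normalized* resolvent residual. If the resolvent is a projection, this is the gradient of a distance function, and a finite threshold is expected from exact penalization [5]. In general the normalized residual is neither a gradient nor monotone.

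For constant $\varphi$, we observe that the iteration is asymptotically Hammond's generalized fictitious play [7] on a ball. The gap function is a known Lyapunov function for that dynamics, see Hofbauer and Sandholm [8], and Hough [9] proved convergence of the discrete method on compact sets. Theorem 4.3 adapts this idea. For ordinary Halpern iterations, Suzuki [14] showed how to pass from constant anchors to contractions. That passage fails here (Remark 5.3), and Theorem 4.2 uses a different Lyapunov function, the quotient of a gap function by $\kappa^2-\|x-p\|^2$.

Section 2 collects preliminary results. Section 3 treats arbitrary caps, and Section 4 treats caps proportional to $\gamma_n$. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $B(x,r)$ for a closed ball, and $s_+=\max\{s,0\}$. We use the facts
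$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle, \tag{2.1}$$
$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2. \tag{2.2}$$
A mapping $S$ is *quasinonexpansive* if $F(S)\ne\emptyset$ and $\|Sx-q\|\le\|x-q\|$ for all $x$ and all $q\in F(S)$. In that case $F(S)$ is closed and convex. The mapping $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x\in F(S)$. This holds for every nonexpansive $S$.

The bifunction satisfies the following assumptions for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** [2, 6] *For $r>0$ and $x\in H_1$ there is a unique $T_rx\in C$ such that*
$$f(T_rx,y)+\tfrac1r\langle y-T_rx,T_rx-x\rangle\ge0\qquad\forall y\in C.$$
*The mappings $T_r$ and $I-T_r$ are firmly nonexpansive, and $F(T_r)=EP(f)$.*

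The definition gives $T_s\big(\frac srx+(1-\frac sr)T_rx\big)=T_rx$. Therefore
$$\|T_rx-T_sx\|\le|1-s/r|\,\|x-T_rx\|. \tag{2.3}$$

An *interval* of indices is a finite set of consecutive integers. For a sequence $\{\gamma_n\}$ and a set $I$ of indices we write $\gamma(I)=\sum_{n\in I}\gamma_n$, and similarly for other sequences. A set $E\subset\mathbb N$ is *thin* if $\gamma(E\cap I_j)\to0$ for all intervals $I_j$ with $\min I_j\to\infty$ and $\gamma(I_j)\le2$.

**Lemma 2.2** *Let $\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $c\in(0,1]$. Suppose that $s_n,d_n\ge0$, $\sum d_n<\infty$, and for large $n$*
$$s_{n+1}\le(1-c\gamma_n)s_n+\gamma_nh_n+d_n.$$

*(a) If $\limsup h_n\le h$ with $h\ge0$, then $\limsup s_n\le h/c$.*

*(b) If $\{h_n\}$ is bounded above and $\{n:h_n>\eta\}$ is thin for every $\eta>0$, then $s_n\to0$.*

*Proof* Part (a) is Xu's lemma [16], applied to $(s_n-h/c)_+$. For (b), let $I=[m,l)$ with $\gamma(I)\le2$. Iterating the inequality gives
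$$s_l\le e^{-c\gamma(I)}s_m+2\eta+o(1)\qquad(m\to\infty).$$
Split $\mathbb N$ into intervals with $1\le\gamma(I)\le2$. Applying the estimate first to their endpoints and then inside them gives $\limsup s_n\le2\eta/(1-e^{-c})+2\eta$. Let $\eta\to0$. □

The next inequality is the key to Theorem 4.2.

**Lemma 2.3** *Let $\|\omega\|=1$, $\langle\omega,x\rangle\ge0$, $\|z\|<\kappa$ and $v=\kappa\omega+x-z$. Then*
$$(\kappa^2-\|z\|^2)\,\|v\|\le\langle\omega,v\rangle\,\big(\kappa^2-\|x\|^2+2\langle x,v\rangle\big).$$

*Proof* By homogeneity let $\kappa=1$. Put $g=x-z$, $P=1-\|z\|^2$ and $s=\langle\omega,g\rangle$. Then $s\ge-\|z\|>-1$, and
$$1-\|x\|^2+2\langle x,v\rangle=P+\|g\|^2+2\langle\omega,x\rangle\ge P+\|g\|^2.$$
It is therefore enough to prove
$$\sqrt{1+2s+\|g\|^2}\le(1+s)(1+\|g\|^2/P).$$
If $s\ge0$, the right side is at least $1+s+\|g\|^2$, and the inequality follows.

If $s=-\sigma<0$, then $P\le1-\sigma^2$. The right side is then at least $1-\sigma+k$, where $k=\|g\|^2/(1+\sigma)$. Finally,
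$$(1-\sigma+k)^2-\big(1-2\sigma+(1+\sigma)k\big)=(k-\sigma)^2+k(1-\sigma)\ge0.\qquad\square$$

## 3 The algorithm and convergence analysis for arbitrary caps

A *problem* consists of the following data:

- sets $C=\{c_1\le0\}$ and $Q=\{c_2\le0\}$, where $c_k:H_k\to\mathbb R$ is continuous, $c_k-\frac{m_k}2\|\cdot\|^2$ is convex for a given $m_k\ge0$, and $\partial c_k$ is bounded on bounded sets;
- a bifunction $f$ satisfying (A1)–(A4), and a bounded linear operator $J$;
- a quasinonexpansive $S:H_1\to H_1$ with $I-S$ demiclosed at zero;
- a $\delta$-contraction $\varphi:H_1\to H_1$.

We always assume $\Omega\ne\emptyset$, and we define $p$ and $R$ as in Section 1.

**Condition 1**

- (C1) The numbers $e_n=\|w_n-x_n\|$ are summable.
- (C2) $\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\gamma_n+\zeta_n+\xi_n=1$.
- (C3) For some $a_0\in(0,\frac12)$ we have $\beta_n\in[a_0,1-a_0]$, $\rho_n\in[a_0,2-a_0]$ and $\zeta_n,\xi_n,r_n\ge a_0$.
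- (C4) $\theta\in(0,1]$ and $\varepsilon_n>0$.

The inertial condition of [10] implies (C1). The lower bounds on $\zeta_n,\xi_n,r_n$ and the bound $\theta\le1$ are not listed in [10, Section 4], but the proof there uses such bounds. The following is [10, Algorithm 4.1], with $\theta$ in place of $\theta/2$ and with the endpoints of the range of $\theta_n$ allowed.

**Algorithm 3.1**

**Initialization.** Choose $x_0,x_1\in H_1$. For $n\ge1$ perform the following steps.

**Step 1.** Compute $w_n=x_n+\sum_{i=0}^{n-1}\alpha_{i,n}(x_{n-i}-x_{n-i-1})$.

**Step 2.** Compute $u_n=T_{r_n}w_n$.

**Step 3.** Compute $t_n=(1-\theta_n)w_n+\theta_nu_n$, where
$$0\le\theta_n\le\bar\theta_n=\min\{\theta,\ \varepsilon_n/\|u_n-x_n\|\}\qquad(\varepsilon_n/0=\infty).$$

**Step 4.** Choose $\phi_n\in\partial c_1(t_n)$ and $\phi_n'\in\partial c_2(Jt_n)$, and set
$$\overline C_n=\{x:c_1(t_n)+\langle\phi_n,x-t_n\rangle+\tfrac{m_1}2\|x-t_n\|^2\le0\},$$
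$$\overline Q_n=\{y:c_2(Jt_n)+\langle\phi_n',y-Jt_n\rangle+\tfrac{m_2}2\|y-Jt_n\|^2\le0\},$$
$$d_n=(I-P_{\overline C_n})t_n+J^*(I-P_{\overline Q_n})Jt_n,\qquad \Delta_n^2=\|(I-P_{\overline C_n})t_n\|^2+\|(I-P_{\overline Q_n})Jt_n\|^2.$$
Compute $v_n=t_n-\rho_n\Delta_n^2\,d_n/\|d_n\|^2$, with $v_n=t_n$ if $d_n=0$.

**Step 5.** Compute $z_n=\beta_nSv_n+(1-\beta_n)t_n$.

**Step 6.** Compute $x_{n+1}=\gamma_n\varphi(x_n)+(1-\gamma_n)y_n$, where $y_n=(\zeta_nSv_n+\xi_nSz_n)/(\zeta_n+\xi_n)$.

Taking a fixed fraction of $\bar\theta_n$ amounts to taking $\theta_n=\bar\theta_n$ with rescaled $\theta$ and $\varepsilon_n$. Since $C\subset\overline C_n$ and $Q\subset\overline Q_n$, we have $y_n=t_n$ whenever $t_n\in D$. Step 3 gives
$$\|t_n-x_n\|\le\varepsilon_n+e_n. \tag{3.1}$$
Define $b_n\ge0$, $L_n$ and $h_n(q)$ by
$$b_n^2=\|v_n-t_n\|^2+\|Sv_n-t_n\|^2+\|Sv_n-Sz_n\|^2,$$
$$L_n=(1-\gamma_n)\big(\theta_n\|u_n-w_n\|^2+a_0^3b_n^2\big),\qquad h_n(q)=2\langle\varphi(q)-q,x_{n+1}-q\rangle.$$

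The first lemma follows the estimates in [10, Section 4]. It uses only (C3) and $\zeta_n+\xi_n\le1$, and it holds for arbitrary inputs $w_n$ and arbitrary $\theta_n\in[0,1]$.

**Lemma 3.1** *(a) We have $\|y_n-t_n\|\le2b_n$, and*
$$\|t_n-q\|^2\le\|w_n-q\|^2-\theta_n\|u_n-w_n\|^2\qquad(q\in EP(f)),$$
$$\|y_n-q\|^2\le\|t_n-q\|^2-a_0^3b_n^2\qquad(q\in D).$$
*(b) If $t_n\rightharpoonup x$ and $b_n\to0$ along a subsequence, then $x\in D$. If also $u_n-w_n\to0$ along it, then $x\in\Omega$.*

*Proof* (a) The first assertion is the triangle inequality. The second follows from firm nonexpansiveness of $T_{r_n}$ and convexity.

Let $q\in D$. Firm nonexpansiveness of $I-P_{\overline C_n}$ and $I-P_{\overline Q_n}$ gives $\langle d_n,t_n-q\rangle\ge\Delta_n^2$. In particular $d_n=0$ implies $\Delta_n=0$. Expanding the square, we obtain
$$\|v_n-q\|^2\le\|t_n-q\|^2-\frac{2-\rho_n}{\rho_n}\|v_n-t_n\|^2.$$
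By (2.2), $\|z_n-q\|^2\le\|t_n-q\|^2-a_0^2\|Sv_n-t_n\|^2$. Both weights in $y_n$ are at least $a_0$, so another application of (2.2) gives the third assertion.

(b) We have $v_n\rightharpoonup x$ and $Sv_n-v_n\to0$, so $x\in F(S)$. Since $\|d_n\|^2\le(1+\|J\|^2)\Delta_n^2$,
$$\Delta_n\le a_0^{-1}\sqrt{1+\|J\|^2}\,\|v_n-t_n\|\to0.$$
The definitions of $\overline C_n$ and $\overline Q_n$ give $c_1(t_n)\le\|\phi_n\|\Delta_n$ and $c_2(Jt_n)\le\|\phi_n'\|\Delta_n$. Weak lower semicontinuity yields $x\in\Gamma$.

Finally, (2.3) gives $\|w_n-T_{a_0}w_n\|\le2\|w_n-u_n\|$. If the right side tends to zero, then $w_n\rightharpoonup x$, and $x\in EP(f)$ by demiclosedness. □

**Lemma 3.2** *Under Condition 1, $\limsup\|x_n-p\|\le R$. Moreover, the following hold with constants $M$ that may depend on $q$ and on the run. For $q\in D$,*
$$\|x_{n+1}-q\|\le\|x_n-q\|+\varepsilon_n+e_n+M\gamma_n, \tag{3.2}$$
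$$\|x_{n+1}-q\|^2\le(1-(1-\delta)\gamma_n)\|x_n-q\|^2-(1-\gamma_n)a_0^3b_n^2+\gamma_nh_n(q)+M(\varepsilon_n+e_n). \tag{3.3}$$
*For $q\in\Omega$,*
$$\|x_{n+1}-q\|^2\le(1-(1-\delta)\gamma_n)\|x_n-q\|^2-L_n+\gamma_nh_n(q)+Me_n. \tag{3.4}$$

*Proof* By Lemma 3.1(a), $\|y_n-p\|\le\|t_n-p\|\le\|x_n-p\|+e_n$. Hence
$$\|x_{n+1}-p\|\le(1-(1-\delta)\gamma_n)\|x_n-p\|+\gamma_n(1-\delta)R+e_n.$$
Lemma 2.2(a) gives the first assertion. Thus all the iterates are bounded, and $\|x_{n+1}-y_n\|=O(\gamma_n)$. Together with (3.1), this proves (3.2).

By (2.1) and convexity,
$$\|x_{n+1}-q\|^2\le\gamma_n\delta\|x_n-q\|^2+(1-\gamma_n)\|y_n-q\|^2+\gamma_nh_n(q).$$
Lemma 3.1(a) and (3.1) now give (3.3) and (3.4). □

**Theorem 3.3** *Assume Condition 1, and let $\sum\varepsilon_n<\infty$ or $\varepsilon_n=o(\gamma_n)$. For every choice of $\theta_n\in[0,\bar\theta_n]$, the sequence $\{x_n\}$ converges strongly to the point $p_D=P_D\varphi(p_D)$.*

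*Proof* Take $q=p_D$ in (3.3), and fix $\eta>0$. There is $\mu>0$ such that $b_n\ge\mu$ for all large $n$ with $h_n(p_D)>\eta$. Otherwise Lemma 3.1 would give a weak cluster point $x\in D$ of $\{x_{n+1}\}$ with $\langle\varphi(p_D)-p_D,x-p_D\rangle>0$, which is impossible.

Summing (3.3) shows that $\sum_{n\in I}b_n^2$ is bounded uniformly over intervals with $\gamma(I)\le2$. Each such interval therefore contains a bounded number of indices with $h_n(p_D)>\eta$. Since $\gamma_n\to0$, these indices form a thin set. Now apply Lemma 2.2(b) to (3.3), treating $M\varepsilon_n$ either as a summable term or as part of $\gamma_nh_n$. □

**Example 3.4** Let $H_1=H_2=\mathbb R^2$, $J=S=I$, $\varphi\equiv(1,0)$, $m_1=m_2=2$, and
$$c_1(x)=\|x\|^2-9,\qquad c_2(x)=\|x-(0,1)\|^2-1,\qquad f(x,y)=(y^{(2)})^2-(x^{(2)})^2.$$
Then $\overline C_n=C$ and $\overline Q_n=Q=D$. The set $EP(f)$ is the horizontal diameter of $C$, so $\Omega=\{0\}$.

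This problem satisfies the assumptions of [10, Theorem 4.3]. With summable caps, however, Theorem 3.3 gives $x_n\to(1/\sqrt2,\,1-1/\sqrt2)\notin EP(f)$. The gap in [10] is in (4.21), where a null sequence is divided by $\theta_n$.

Now let $\theta_n=\bar\theta_n$. If $\|u_n-w_n\|\ge\mu\ge e_n$ and $\gamma_n\le\frac12$, then $\|u_n-x_n\|\le2\|u_n-w_n\|$, and hence
$$L_n\ge\tfrac12\min\{\theta\mu^2,\ \varepsilon_n\mu/2\}. \tag{3.5}$$

**Theorem 3.5** *Fix parameters satisfying (C2)–(C4), and let $\theta_n=\bar\theta_n$. The following are equivalent.*

*(i) For every problem, every run satisfying (C1) converges strongly to $p$.*

*(ii) For Example 3.4, some run satisfying (C1) converges to $p=0$.*

*(iii) $\gamma(I_j)\to0$ for all intervals $I_j$ with $\min I_j\to\infty$ and $\varepsilon(I_j)\le1$.*

*Proof* (i)⇒(ii). Take a run without inertia.

(ii)⇒(iii). We have $w_n,t_n\to0$. For large $n$ the resolvent changes only the second coordinate, so $t_n^{(1)}=w_n^{(1)}$. Also $t_n\in C$, so Step 4 moves towards the centre of $Q$. Thus, for some $\lambda_n\ge0$,
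$$x_{n+1}=t_n+\gamma_n((1,0)-t_n)+\lambda_n((0,1)-t_n).$$
Let $I=[m,l)$ satisfy $\varepsilon(I)\le1$, and put $\mu=\sup_{n\ge m}(\|x_n\|+\|t_n\|)+\sum_{n\ge m}e_n$. Summing each coordinate over $I$ and using (3.1), we get
$$(1-\mu)\gamma(I)\le3\mu+\mu\lambda(I),\qquad(1-\mu)\lambda(I)\le1+3\mu+\mu\gamma(I).$$
Hence $\gamma(I)=O(\mu)$, and $\mu\to0$ as $m\to\infty$.

(iii)⇒(i). Fix $\eta>0$. By (3.4) and Lemma 2.2(b), it suffices to show that $E=\{n:h_n(p)>\eta\}$ is thin.

Let $H_0$ be the closed linear span of $p$ and the points $x_n$. It is separable, so $\Omega\cap H_0$ has a dense sequence $\{q_i\}_{i\ge1}$. By (3.4) there are $M_i\ge1+\sup_n\|x_n-q_i\|^2$ such that
$$\ell_{i,n}:=\|x_n-q_i\|^2-\|x_{n+1}-q_i\|^2+M_i(\gamma_n+e_n)\ge L_n.$$
Put $\ell_n=\sum_i2^{-i}\ell_{i,n}/M_i$. For every interval $I$, telescoping gives
$$\ell(I)\le1+\gamma(I)+e(I). \tag{3.6}$$

Condition (iii) implies $\sum\varepsilon_n=\infty$. Split $\mathbb N$ into consecutive blocks $B_j$, each as short as possible subject to $\varepsilon(B_j)>1$. Then $\gamma(B_j)\to0$ by (iii) and (C2). Put $I_j=B_j\cup B_{j+1}$.

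*Claim. There is $\lambda>0$ such that $\ell(I_j)\ge\lambda$ for all large $j$ with $B_j\cap E\ne\emptyset$.*

Suppose instead that $\ell(I_j)\to0$ along a subsequence, with $n_j\in B_j\cap E$. Then $L(I_j)\to0$. Moreover, for each $i$ the oscillation of $\|x_n-q_i\|^2$ over $I_j$ tends to zero.

Choose positive $\mu_j\to0$ with $\mu_j\ge\max_{I_j}e_n$ and $L(I_j)/\mu_j^2\to0$. For large $j$, (3.5) shows that the indices of $I_j$ with $\|u_n-w_n\|>\mu_j$ have total cap at most $4L(I_j)/\mu_j$, which tends to zero. Since $\varepsilon(B_{j+1})>1$, there is a first index $l_j>n_j$ in $I_j$ with $\|u_{l_j}-w_{l_j}\|\le\mu_j$, and
$$\varepsilon([n_j+1,l_j))\to0. \tag{3.7}$$

Pass to a subsequence with $x_{n_j+1}\rightharpoonup\tilde x$ and $x_{l_j}\rightharpoonup\hat x$. We have $b_{n_j},b_{l_j}\to0$, $x_{n_j+1}-t_{n_j}\to0$ and $x_{l_j}-t_{l_j}\to0$. Lemma 3.1(b) gives $\tilde x\in D$ and $\hat x\in\Omega\cap H_0$.

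We compare these limits in the manner of Opial [13]. Set
$$\Phi_j(q)=\|x_{l_j}-q\|^2-\|x_{n_j+1}-q\|^2.$$
These affine functions are uniformly Lipschitz and tend to zero at every $q_i$. Hence $\Phi_j(\hat x)\to0$. By (3.2) and (3.7), $\limsup\Phi_j(\tilde x)\le0$. On the other hand,
$$\Phi_j(\tilde x)-\Phi_j(\hat x)=2\langle x_{l_j}-x_{n_j+1},\hat x-\tilde x\rangle\to2\|\hat x-\tilde x\|^2.$$
Thus $\tilde x=\hat x\in\Omega$. This contradicts $2\langle\varphi(p)-p,\tilde x-p\rangle\ge\eta$ and proves the claim.

Let $I$ be a sufficiently late interval with $\gamma(I)\le2$. Enlarge it to whole blocks and append one more block. By (3.6), the enlarged interval $I'$ has $\ell(I')\le5$. By the claim, at most $10/\lambda$ blocks meet $E\cap I$. Since $\gamma(B_j)\to0$, the set $E$ is thin. □

**Remark 3.6** Condition (iii) holds if $\varepsilon_n/\gamma_n\to\infty$ and fails if $\varepsilon_n=O(\gamma_n)$. It allows very irregular caps. For example, if $\gamma_n=1/(n+2)$ and $\varepsilon_{2n}=n^{-1/2}$, the caps with odd index can be arbitrarily small.

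## 4 Proportional caps and convergence analysis

By Theorem 3.5, no finite ratio $\varepsilon_n/\gamma_n$ works for Example 3.4, where $p$ lies on the boundary of $D$. We now show that the equilibrium problem alone never causes this difficulty.

**Condition 2** $\theta_n=\bar\theta_n$, $\ \varepsilon_n/\gamma_n\to\kappa\in(0,\infty)$, and $r_n\to r\in(0,\infty)$.

Put $A=I-T_r$. This operator is monotone and nonexpansive, and its zero set is $EP(f)$. Define
$$V(x)=x-\varphi(x)+\kappa\frac{Ax}{\|Ax\|}\quad(Ax\ne0),\qquad G(x)=\kappa\|Ax\|+\langle Ax,x-\varphi(x)\rangle.$$
Thus $G(x)=\langle Ax,V(x)\rangle$ when $Ax\ne0$.

By (2.3), $\|u_n-x_n+Ax_n\|\le e_n+|1-r_n/r|\,\|Ax_n\|$. Fix $\eta>0$. For large $n$ with $t_n\in D$ and $\|Ax_n\|\ge\eta$, we therefore have $\theta_n=\varepsilon_n/\|u_n-x_n\|$ and
$$\|x_{n+1}-x_n+\gamma_nV(x_n)\|\le e_n+o(\gamma_n). \tag{4.1}$$

**Lemma 4.1** *Assume Conditions 1 and 2, and let $B=B(p,R')$ with $R'>R$. Below, $x'=x-\gamma V(x)$ with $\gamma>0$. For each $\eta>0$, the terms $O(\gamma^2)$ are uniform over $x,x'\in B$ with $\|Ax\|\ge\eta$.*

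*(a) $G(x')\le(1-\gamma)G(x)+\gamma\delta\|Ax\|\,\|V(x)\|+O(\gamma^2)$.*

*(b) Suppose that $t_n\in D$ for all large $n$. Let $\Psi$ be Lipschitz on $B$, with $\Psi(x)\le M\|Ax\|$ there for some $M>0$. If $\Psi(x')\le(1-c\gamma)\Psi(x)+O(\gamma^2)$ for some $c\in(0,1]$, then $\limsup\Psi(x_n)\le0$.*

*Proof* (a) Write $a=Ax$, $a'=Ax'$, $v=V(x)$ and $g=I-\varphi$. Then $\|a'-a\|\le\gamma\|v\|$, and
$$\|a'\|\le\|a\|+\frac{\langle a,a'-a\rangle}{\|a\|}+\frac{\|a'-a\|^2}{2\|a\|}.$$
Consequently
$$G(x')-G(x)\le\langle a'-a,v\rangle+\langle a,g(x')-g(x)\rangle+O(\gamma^2).$$
The first term on the right is nonpositive, because $A$ is monotone and $x'-x=-\gamma v$. The second is at most $-\gamma\langle a,v\rangle+\gamma\delta\|a\|\|v\|$.

(b) Fix $\eta>0$. For large $n$, Lemma 3.2 places $x_n$ and, when defined, $x_n-\gamma_nV(x_n)$ in $B$. Also $x_{n+1}-x_n\to0$ by (3.1). Put $s_n=(\Psi(x_n)-2M\eta)_+$.

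If $n$ is large and $\|Ax_n\|<\eta$, then $s_{n+1}=0$. If $\|Ax_n\|\ge\eta$, then (4.1) gives
$$s_{n+1}\le(1-c\gamma_n)s_n+o(\gamma_n)+O(e_n).$$
Lemma 2.2(a) yields $s_n\to0$. Let $\eta\to0$. □

**Theorem 4.2** *Assume Conditions 1 and 2.*

*(a) If $D$ contains a ball about $p$ of radius greater than $R$, and $\kappa>R$, then $x_n\to p$.*

*(b) If $p$ is an interior point of $D$, there is $\kappa_0<\infty$, depending only on the problem and $a_0$, such that $\kappa>\kappa_0$ implies $x_n\to p$.*

*Proof* We first prove that $x_n\to p$ whenever $\kappa>R$ and $t_n\in D$ for all large $n$. By Lemma 3.2 and (3.1), this includes (a).

Translate so that $p=0$, and choose $R'\in(R,\kappa)$. On $B=B(0,R')$ define
$$N(x)=\kappa^2-\|x\|^2,\qquad W(x)=\frac{G(x)}{N(x)}.$$
For $x\in B$ we have $\|\varphi(x)\|\le\delta\|x\|+(1-\delta)R'\le R'$ and $\langle Ax,x\rangle\ge0$. Hence
$$G(x)\ge(\kappa-R')\|Ax\|. \tag{4.2}$$
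The function $W$ is Lipschitz on $B$ and is bounded there by a multiple of $\|Ax\|$. Convexity of the square gives
$$\kappa^2-\|\varphi(x)\|^2\ge\delta N(x)+c_*,\qquad c_*=(1-\delta)(\kappa^2-R'^2)>0. \tag{4.3}$$

Let $a=Ax\ne0$ and $v=V(x)$. Apply Lemma 2.3 with $\omega=a/\|a\|$ and $z=\varphi(x)$, and multiply by $\|a\|$. Using (4.3), we obtain
$$G(x)\big(N(x)+2\langle x,v\rangle\big)\ge(\delta N(x)+c_*)\|a\|\|v\|\ge\delta N(x)\|a\|\|v\|+c_*G(x).$$
Since $N(x-\gamma v)=N(x)+2\gamma\langle x,v\rangle+O(\gamma^2)$, Lemma 4.1(a) gives
$$\begin{aligned}W(x-\gamma v)&\le W(x)+\frac{\gamma}{N(x)^2}\Big[\delta N(x)\|a\|\|v\|-G(x)\big(N(x)+2\langle x,v\rangle\big)\Big]+O(\gamma^2)\\&\le\big(1-c_*\kappa^{-2}\gamma\big)W(x)+O(\gamma^2).\end{aligned}$$
Lemma 4.1(b) and (4.2) now yield $Ax_n\to0$. Since $t_n\in D$ and $t_n-x_n\to0$, every weak cluster point of $\{x_n\}$ lies in $\Omega$. Thus $\limsup h_n(p)\le0$, and $x_n\to p$ by (3.4) and Lemma 2.2(a).

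(b) Choose $\eta>0$ such that $D$ contains a ball about $p$ of radius greater than $\sqrt{3\eta/(1-\delta)}$. There is $\mu>0$, depending only on the problem, $a_0$ and $\eta$, such that
$$\|w_n-p\|\le R+1,\quad b_n\le\mu,\quad\|u_n-w_n\|\le\mu\quad\Longrightarrow\quad\langle\varphi(p)-p,y_n-p\rangle\le\eta.$$
Indeed, a sequence of inputs violating this with $\mu\to0$ would contradict Lemma 3.1.

Let $n$ be large. If $b_n\le\mu$ and $\|u_n-w_n\|\le\mu$, then $h_n(p)\le3\eta$. Otherwise $L_n\ge\kappa\mu\gamma_n/8$, by (3.5) or by the definition of $L_n$, while $h_n(p)\le2R(R+1)$.

Put $\kappa_0=\max\{R,\,16R(R+1)/\mu\}$. For $\kappa>\kappa_0$, both cases give $\gamma_nh_n(p)-L_n\le3\eta\gamma_n$. By (3.4), $\limsup\|x_n-p\|^2\le3\eta/(1-\delta)$. Hence $t_n\in D$ for large $n$, and the first part of the proof applies. □

**Theorem 4.3** *Assume Conditions 1 and 2. Let $\varphi\equiv u$ and $\delta=0$, so that $R=\|u-p\|$. Suppose that $D$ contains a ball about $p$ of radius greater than $R$.*

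*(a) If $\kappa\ge R$, then $x_n\to p$.*

*(b) If $\kappa<R$, then $x_n\to p_\kappa\notin EP(f)$, where $p_\kappa$ is the unique point with $\|p_\kappa-u\|=\kappa$ and $Ap_\kappa=\lambda(u-p_\kappa)$ for some $\lambda>0$.*

In other words, for $\kappa<R$ the limit is the point of Browder's path [3] for $T_r$ at distance $\kappa$ from the anchor.

*Proof* Again $t_n\in D$ for large $n$. Lemma 4.1 applies to $\Psi=G$, so $\limsup G(x_n)\le0$. Here $G$ is the gap function
$$G(x)=\max_{y\in B(u,\kappa)}\langle Ax,x-y\rangle.$$

(a) Taking $y=p$ gives $G(x)\ge\langle Ax,x-p\rangle\ge\|Ax\|^2$. Hence $Ax_n\to0$, and we conclude as in Theorem 4.2.

(b) Since $p$ is interior to $D$, it is a local, hence global, minimizer of $\|\cdot-u\|$ on $EP(f)$. So $B(u,\kappa)$ does not meet $EP(f)$.

The nonexpansive self-mapping $P_{B(u,\kappa)}T_r$ of this ball has a fixed point $p_\kappa$. The vector $-Ap_\kappa$ is a nonzero outer normal to the ball at $p_\kappa$, so $p_\kappa$ has the stated form. For any point of that form, monotonicity gives
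$$G(x)\ge\langle Ap_\kappa,x-p_\kappa\rangle=\frac\lambda2\big(\|x-p_\kappa\|^2+\kappa^2-\|x-u\|^2\big).$$
For large $n$ we also have $\|x_{n+1}-u\|\le(1-\gamma_n)\|x_n-u\|+\varepsilon_n+e_n$. Thus $\limsup\|x_n-u\|\le\kappa$. It follows that $x_n\to p_\kappa$, which also proves uniqueness. □

## 5 Examples and lower bounds

In this section $H_1=H_2$ is finite-dimensional, $J=S=I$ and $c_1=c_2\equiv-1$, so that $D=H_1$. If strongly convex constraints are required, as in [10], one may replace $C$ and $Q$ by a sufficiently large ball about $p$. This changes neither $p$ nor the bounded runs constructed below.

**Theorem 5.1** *Let $\delta\in[0,1)$. Fix any parameters satisfying Conditions 1 and 2, with all $\alpha_{i,n}=0$.*

*(a) For every $\ell>\kappa\sqrt{1-\delta^2}$ there is a problem with $D=\mathbb R^2$ and a $\delta$-contraction satisfying $\|\varphi(p)-p\|=\ell$, for which some run converges to a point outside $EP(f)$.*

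*(b) If $\delta\ge1-10^{-9}$, there is a problem with $D=\mathbb R^6$ and a $\delta$-contraction satisfying $R\le2\cdot10^7\kappa$, for which some run diverges and has no cluster point in $EP(f)$.*

*Proof* Replacing $\varphi$ and $f$ by $\kappa\varphi(\cdot/\kappa)$ and $\kappa^2f(\cdot/\kappa,\cdot/\kappa)$ reduces the construction to $\kappa=1$. We use two observations.

First, the derivation of (4.1) shows that
$$x_{n+1}=x_n-\gamma_n\big(V(x_n)+o(1)\big), \tag{5.1}$$
uniformly for $x_n$ in a compact set disjoint from $EP(f)$. As in the ODE method of stochastic approximation [1], we can therefore compare late iterates with solutions of $\dot x=-V(x)$.

Second, in both examples $(1-\gamma)I+\gamma\varphi$ will be a homeomorphism of the space for every $\gamma\in(0,1)$. The mapping $x_n\mapsto x_{n+1}$ is a bounded continuous perturbation of such a homeomorphism, so it is surjective by Brouwer's theorem. Hence, for any $n_0$, we can prescribe $x_{n_0}$ by choosing $x_1$.

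**(a)** Identify $\mathbb R^2$ with $\mathbb C$, and put $m=\sqrt{1-\delta^2}$. Choose $d>\delta/m$ with $(md-\delta)^2+m^2=\ell^2$. For $\nu>0$ let
$$f(x,y)=\frac\nu r\langle ix,y-x\rangle,\qquad\varphi(x)=b+(\delta^2+im\delta)x,\qquad b=(m^2-im\delta)d+i.$$
Then $\varphi$ has Lipschitz constant $\delta$, $EP(f)=\{0\}$, and $\|\varphi(p)-p\|=|b|=\ell$. Moreover,
$$V(x)=(m^2-im\delta)x-b+\frac{i+\nu}{\sqrt{1+\nu^2}}\,\frac x{|x|}.$$
For $\nu=0$ this expression vanishes at $x=d$, where its Jacobian is
$$\begin{pmatrix}m^2&m\delta-1/d\\-m\delta&m^2\end{pmatrix}.$$
The trace $2m^2$ and the determinant $m^2-m\delta/d$ are positive. For small $\nu>0$, the implicit function theorem therefore gives a zero $\bar x\ne0$ of $V$ at which both eigenvalues have positive real part.

In a suitable Euclidean norm $\|\cdot\|_*$, (5.1) yields, for some $c>0$ and for $x_n$ near $\bar x$,
$$\|x_{n+1}-\bar x\|_*\le(1-c\gamma_n)\|x_n-\bar x\|_*+o(\gamma_n).$$
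A small ball about $\bar x$ is thus invariant for all $n\ge n_0$, and a run with $x_{n_0}=\bar x$ converges to $\bar x$.

**(b)** The construction works as follows. Progress towards $EP(f)$ excites a rotating coordinate after a delay. That coordinate then takes up almost all of the capped step, for long enough that the viscosity term undoes the progress.

*Step 1. The problem.* Write $x=(X,Y_1,Y_2,U,Z)\in\mathbb R^4\times\mathbb C$. Put $\Lambda=10^6$ and $\psi(Y)=(Y-10^4)_+/2000$, and define
$$\varphi(x)=\Big(\delta X+10\Lambda(1-\delta),\ \ Y_1-\frac{Y_1}\Lambda,\ \ Y_2+\frac{Y_1-Y_2}\Lambda,\ \ \psi(Y_2),\ \ \frac U2\Big).$$
By convexity of the square, the squared Lipschitz constant of the last four components is at most
$$\max\Big\{1-\frac1\Lambda+\frac1{\Lambda^2},\ 1-\frac3{4\Lambda},\ \frac14\Big\}\le\delta^2.$$
These components do not involve $X$, so $\varphi$ has Lipschitz constant $\delta$. Its fixed point is $x_*=(10\Lambda,0,0,0,0)$. The mapping $(1-\gamma)I+\gamma\varphi$ is triangular with positive diagonal coefficients, so it is a homeomorphism.

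For $\nu\in(0,1)$, to be chosen later, let
$$r f(x,x')=\nu^2\big(|X'-Y_1'|-|X-Y_1|\big)+U(U'-U)+\nu\langle iZ,Z'-Z\rangle.$$
This bifunction satisfies (A1)–(A4), and $EP(f)=\{X=Y_1,\ U=0,\ Z=0\}$.

Let $k$ solve $(1-\delta)(10\Lambda-k)=k/\Lambda$. Then $0<k\le10^4$. At $(k,k,k,0,0)$ the vector $\varphi(x)-x$ equals $(k/\Lambda,-k/\Lambda,0,0,0)$, which is orthogonal to $EP(f)$. Hence this point is $p$, and
$$R=\sqrt2\,(10\Lambda-k)<2\cdot10^7.$$

On the half-space $X-Y_1\ge2$ we have
$$Ax=\Big(\nu^2,\,-\nu^2,\,0,\,\frac U2,\,\frac{i\nu Z}{1+i\nu}\Big).$$
Put
$$\varrho^2=\frac{U^2}4+\frac{\nu^2|Z|^2}{1+\nu^2},\qquad a=\sqrt{2\nu^4+\varrho^2},\qquad s=\frac{\nu^2}a\in(0,1).$$
On that half-space, $\dot x=-V(x)$ reads
$$\begin{gathered}\dot X=(1-\delta)(10\Lambda-X)-s,\qquad\dot Y_1=s-\frac{Y_1}\Lambda,\qquad\dot Y_2=\frac{Y_1-Y_2}\Lambda,\\ \dot U=\psi(Y_2)-U-\frac U{2a},\qquad\dot Z=\frac U2-Z-\frac{i\nu Z}{(1+i\nu)a}.\end{gathered} \tag{5.2}$$
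We study (5.2) on the whole space, where its right side is Lipschitz, with $x(0)\in B(x_*,1)$. Step 4 will show that the relevant solutions stay in the half-space.

The last terms in the equations for $U$ and $Z$ have modulus at most one, and they do not increase $|U|$ or $|Z|$. Consequently, for all $t\ge0$,
$$|Y_1|,|Y_2|\le\Lambda,\qquad|U|,|Z|\le500,$$
and almost everywhere
$$\Big|\frac d{dt}\psi(Y_2)\Big|\le10^{-3},\qquad\frac d{dt}\|x-x_*\|\le-(1-\delta)\|x-x_*\|+\sqrt2\,s. \tag{5.3}$$

*Step 2. There is a time $\sigma_2\in[\Lambda,\,2\Lambda+4\ln(1/\nu)]$ with $\int_0^{\sigma_2}s\,dt\le2\Lambda+2$ at which*
$$Y_1\ge0,\qquad\psi(Y_2)\ge7,\qquad U\ge5,\qquad\operatorname{Re}Z\ge1. \tag{5.4}$$

While $Y_2\le10^4$ we have $\psi(Y_2)=0$, and so
$$\frac12\frac d{dt}\varrho^2\le-\varrho^2+\frac{\nu^2|U||Z|}{2(1+\nu^2)}\le-\frac{\varrho^2}2.$$
Let $\sigma_0$ be the first time at which $\varrho\le\nu^2$ or $Y_2=10^4$. Then $\sigma_0\le4\ln(1/\nu)$. For $t<\sigma_0$ we have $s\le\nu^2/\varrho\le e^{-(\sigma_0-t)/2}$. Hence $\int_0^{\sigma_0}s\,dt\le2$, and $|Y_1|,|Y_2|\le3$ on $[0,\sigma_0]$. In particular $\varrho(\sigma_0)\le\nu^2$.

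Let $\sigma_1$ be the first time at which $Y_2=10^4$. Between $\sigma_0$ and $\sigma_1$ we have $\varrho\le\nu^2$, so $\frac12\le s\le1$. With $\tau=(t-\sigma_0)/\Lambda$, integration gives
$$Y_1\ge\tfrac\Lambda2(1-e^{-\tau})-3,\qquad\tfrac\Lambda2\big(1-(1+\tau)e^{-\tau}\big)-3\le Y_2\le\tfrac\Lambda2\tau^2+3.$$
It follows that $0.14\le(\sigma_1-\sigma_0)/\Lambda\le1$ and $Y_1(\sigma_1)\ge0.06\Lambda$.

Put $\sigma_2=\sigma_1+\Lambda$. Using only $s\ge0$ after $\sigma_1$, we get $Y_1(\sigma_2)\ge0$ and
$$Y_2(\sigma_2)\ge e^{-1}\big(Y_1(\sigma_1)+Y_2(\sigma_1)\big)\ge25000.$$
By (5.3), $\psi(Y_2)\ge7$ on $[\sigma_2-100,\sigma_2]$. There $\dot U\ge6-U$, so $U\ge5$ on $[\sigma_2-50,\sigma_2]$. On this last interval $\operatorname{Re}\dot Z\ge\frac32-\operatorname{Re}Z$. This proves (5.4), and the bound on the integral follows from $s\le1$.

*Step 3. For each $T>0$, we have $\sup_{[\sigma_2,\sigma_2+T]}s\to0$ as $\nu\to0$, uniformly in $x(0)\in B(x_*,1)$.*

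Take any $\nu_j\to0$ and any corresponding solutions, and shift $\sigma_2$ to time $0$. The functions $(Y_1,Y_2,U,Z)$ are uniformly bounded and uniformly Lipschitz. A subsequence therefore converges uniformly on $[0,T]$. We use the same letters for the limit. It satisfies (5.4) at time $0$ and has the following properties.

- Where $(U,Z)\ne0$, we have $s\le\nu^2/\varrho\to0$ locally uniformly.
- Where $U\ne0$, we have $\dot U=\psi(Y_2)-U-\operatorname{sgn}U$ and $\dot Z=U/2-Z$.
- Everywhere, $\frac12\frac d{dt}|Z|^2=\frac U2\operatorname{Re}Z-|Z|^2$. Indeed, the inner product of $Z$ with the last term of (5.2) has modulus at most $\nu|Z|$.

By the first property, it suffices to show that $(U,Z)$ never vanishes. Suppose that its first zero is $\sigma_4$, and let $\sigma_3\le\sigma_4$ be the first zero of $U$. On $[0,\sigma_4]$,
$$Y_2(t)=\big(Y_2(0)+Y_1(0)t/\Lambda\big)e^{-t/\Lambda}.$$
Once this function starts to decrease, it continues to decrease.

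Before $\sigma_3$ we have $U>0$, so the second property gives $\operatorname{Re}Z(\sigma_3)>0$. Since $U$ reaches zero from above, it also gives $\psi(Y_2(\sigma_3))\le1$. Thus $Y_2$ has already started to decrease, and $\psi(Y_2)\le1$ on $[\sigma_3,\sigma_4]$.

On this interval $|U|$ decreases wherever it is nonzero, so $U\equiv0$. The third property now gives $|Z(\sigma_4)|=|Z(\sigma_3)|e^{-(\sigma_4-\sigma_3)}>0$, a contradiction.

*Step 4. The return.* By Step 2 and (5.3), $\|x-x_*\|\le3\Lambda$ on $[0,\sigma_2]$. Choose $T$ with $3\Lambda e^{-(1-\delta)T}\le\frac14$. By Step 3, choose $\nu$ so small that $\sqrt2\,s\le(1-\delta)/4$ on $[\sigma_2,\sigma_2+T]$ for all $x(0)\in B(x_*,1)$. Then (5.3) gives
$$\|x(t)-x_*\|\le3\Lambda\quad(0\le t\le\sigma_2+T),\qquad\|x(\sigma_2+T)-x_*\|\le\tfrac12.$$
On $B(x_*,3\Lambda+1)$ we have $X-Y_1>5\Lambda$. This ball is therefore disjoint from $EP(f)$, the field $V$ is Lipschitz on it, and (5.2) coincides there with $\dot x=-V(x)$.

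The times $\sigma_2+T$ are bounded uniformly in $x(0)$. By (5.1) and the discrete Gronwall inequality, there is $n_0$ with the following property. If $n\ge n_0$ and $x_n\in B(x_*,1)$, and $x(\cdot)$ is the solution starting at $x_n$, then
$$\|x_l-x(\gamma([n,l)))\|\le\tfrac14\qquad\text{whenever }\gamma([n,l))\le\sigma_2+T.$$
Since $\gamma_n\to0$, we may enlarge $n_0$ so that the last such iterate lies in $B(x_*,1)$ and an earlier one has $Y_2\ge10^4$.

Prescribe $x_{n_0}=x_*$. The run then makes infinitely many such excursions, all inside $B(x_*,3\Lambda+1)$. It diverges and has no cluster point in $EP(f)$. □

Let $K(\delta)$ be the infimum of the numbers $K$ with the following property: under Conditions 1 and 2, the inequality $\kappa>K\|\varphi(p)-p\|$ implies $x_n\to p$ for every problem with $D=H_1$ and a $\delta$-contraction $\varphi$.

**Corollary 5.2** *For every $\delta\in[0,1)$,*
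$$\max\Big\{\frac1{\sqrt{1-\delta^2}},\ \frac{5\cdot10^{-8}}{1-\delta}\Big\}\le K(\delta)\le\frac1{1-\delta}.$$

*Proof* The upper bound is Theorem 4.2(a). The first lower bound is Theorem 5.1(a), and it implies the second when $\delta<1-10^{-9}$. For the remaining $\delta$, use Theorem 5.1(b). □

**Remark 5.3** (a) Rest points cannot give the order $1/(1-\delta)$. If $V(x)=0$ and $d=\|x-p\|$, then $\langle Ax,x-p\rangle\ge0$ gives
$$\sqrt{\kappa^2+d^2}\le\|\varphi(x)-p\|\le\|\varphi(p)-p\|+\delta d.$$
Since $\sqrt{\kappa^2+d^2}\ge\kappa\sqrt{1-\delta^2}+\delta d$, this forces $\kappa\sqrt{1-\delta^2}\le\|\varphi(p)-p\|$.

(b) In Theorem 5.1(b) we have $\|\varphi(p)-p\|<\kappa$. If $\varphi$ is replaced by the constant anchor $\varphi(p)$, the target $p$ is unchanged, and every run converges to it by Theorem 4.3. So the comparison with the anchor $\varphi(p)$, on which the reduction in [14] rests, is not valid for capped steps.

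## 6 Conclusions

Under Condition 1, summable caps make the algorithm of [10] ignore the equilibrium problem. When the largest permitted step is taken, condition (iii) of Theorem 3.5 is exactly what is needed for convergence on all problems. When the caps are asymptotically proportional to $\gamma_n$, the resolvent parameters converge and the other constraints are inactive, any ratio above $\|\varphi(p)-p\|/(1-\delta)$ suffices. This threshold is exact for constant anchors and has the optimal order in $1-\delta$. We have not optimized the absolute constant in Corollary 5.2, and we have not determined the exact value of $K(\delta)$ for $0<\delta<1$.
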